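# Bayesian Survival Tree Ensembles Adapt to the Distance from Their Submodel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Modulated BART (MBART), a prior that multiplies a parametric or semiparametric base hazard by a transformed ensemble of soft decision trees. Existing theory concerns a simplified model with a known base hazard, so it cannot show any benefit from centering the prior. We obtain a posterior contraction rate with the base model unknown, and this rate improves continuously as the truth approaches the base model. The result allows anisotropic smoothness of any order, high-dimensional predictors, the probit link, and unbounded follow-up. On the class treated previously it also lowers the logarithmic factor. We give a lower bound that matches up to a logarithm under a mild condition on the dimension, and we show that MBART is asymptotically efficient when a parametric base model is correct. Our prior gives each branch its own bandwidth. We prove that with the single bandwidth used in earlier theory, the previously stated rate can fail for very smooth hazards.

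## 1 Introduction

We wish to estimate the conditional hazard $h(t\mid x)$ of a right-censored survival time, given $P$ predictors $x\in[0,1]^P$. The MBART model of Linero, Basak, Li, and Sinha (2022), hereafter LBLS, writes the hazard as a base model times $\Phi\{g(t,x)\}$, where $\Phi$ is a link and $g$ is a tree ensemble. The aim is to do as well as the base model when it fits and to correct it when it does not.

The main theorem of LBLS takes the base hazard to be a known function $\lambda(t)$. It assumes that the ratio of the true hazard to $\lambda$ is bounded away from 0 and 1, is $\alpha$-Hölder, and depends on $D$ coordinates. The stated contraction rate is

$$
n^{-\alpha/(2\alpha+D)}(\log n)^{\alpha(D+1)/(2\alpha+D)}+\sqrt{D\log(P+1)/n}. \tag{1}
$$

(We refer to their results by the numbering of the March 2021 version.) This leaves four questions.

(i) Does the rate improve when the truth is near an unknown member of the base model, and how near must it be?

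(ii) Can the theory cover the probit link and the Fourier features in time that are used in practice, without a known bound on the hazard or on follow-up?

(iii) Is any efficiency lost when the base model is exactly right?

(iv) Does the single bandwidth in the simplified prior suffice for every $\alpha$?

Our main result, Theorem 1, answers (i) and (ii). A departure from the base model that has Hölder norm $\rho$ and depends on $D$ coordinates contributes the term

$$
\rho^{D/(2\alpha+D)}(\log n/n)^{\alpha/(2\alpha+D)}
$$

to the rate. Several departures, with different sizes and anisotropic smoothness, contribute the sum of their terms. For fixed $\rho$ this improves the first term of (1) by the factor $(\log n)^{\alpha D/(2\alpha+D)}$. When $\rho$ decreases like a power of $n$, the improvement is a power of $n$. Theorem 2 shows that the dependence on $\rho$ is optimal.

Theorem 3 answers (iii): under a correct parametric base model, the posterior discards all trees and has the efficient normal limit. Theorem 4 answers (iv) in the negative. With a single bandwidth and cut points in the unit cube, (1) can fail for large $\alpha$. Some change to the simplified prior is therefore needed for a theorem that covers all smoothness levels.

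### 1.1 Related Methods

The logarithmic factor in (1) comes from the theory of soft trees in Linero and Yang (2018) and Li et al. (2023). For Gaussian regression with hard trees and smoothness at most one, Ročková and van der Pas (2020) and Jeong and Ročková (2023) obtain rates that depend on the Hölder radius and on additive or anisotropic structure. Heo and Jeong (2026) add rotations, and Yee et al. (2025) treat higher smoothness by putting ridge functions in the leaves. Yang and Tokdar (2015) give minimax rates for sparse additive regression. The form of our rate has these precedents, none of which involves censoring. Alam and Linero (2025) propose BART survival models with and without proportional hazards, but prove contraction only for an ordinal model.

Outside the tree literature, Comte et al. (2011) give adaptive minimax estimators of conditional intensities in fixed dimension. Castillo and van der Pas (2021) study posteriors for hazards without predictors. The functional horseshoe of Shin et al. (2020) attains a parametric rate on a linear subspace and a nonparametric rate away from it. Ghosal et al. (2008) study Bayesian selection between parametric and nonparametric models.

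We know of no earlier rate for a survival tree ensemble that depends on the distance from its base model. Our approximation argument uses two familiar devices: band-limited dyadic decompositions (Nikol'skii, 1975), and local Taylor polynomials built and joined with sigmoids (see De Ryck et al., 2021).

### 1.2 Outline of the Paper

Section 2 defines the model and Section 3 states the results. Section 4 works out three special cases, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Survival Models Based on Soft Trees

We observe $\mathcal D_n=\{(Y_i,\delta_i,X_i):i\le n\}$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. The true hazard and survival function are $h_0$ and $S_0$. We write $F_X$ for the law of $X_i$ and $S_C(t\mid x)=\Pr(C_i\ge t\mid X_i=x)$.

### 2.1 Review of Soft Decision Trees

Each branch $b$ of a soft tree has a predictor $j_b$, a cut point $u_b$, and a bandwidth $\tau_b$. Its *gate* is $\psi_b(x)=\psi\{(x_{j_b}-u_b)/\tau_b\}$, where $\psi(y)=(1+e^{-y})^{-1}$. The weight $w_\ell(x)$ of leaf $\ell$ is a product along the path to $\ell$, with a factor $\psi_b$ for each step to the right and $1-\psi_b$ for each step to the left. The weights sum to one, and $\mathrm{Tree}(x)=\sum_\ell w_\ell(x)\mu_\ell$.

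As in Chipman et al. (1998), a node of depth $d$ splits with probability $\gamma(1+d)^{-\beta}$, where $0<\gamma<1$ and $\beta>0$. The $j_b$ are drawn from a probability vector $s$ shared by the ensemble. The cut point $u_b$ is uniform on side $j_b$ of the box in $[0,1]^P$ determined by the ancestors of $b$.

### 2.2 MBART and Its Base Models

The model is

$$
h(t\mid x)=\lambda(t\mid x,\theta)\,e^{r(x)}\,\Phi\{g(t,x)\},\qquad
g(t,x)=\mathfrak a+\sum_{m=1}^M\cos(\omega_mt+\varphi_m)\,\mathrm{Tree}_m(x), \tag{2}
$$

with

$$
\lambda(t\mid x,\theta)=\lambda(t)\Lambda(t)^{\kappa-1}e^{\vartheta^\top z(x)},\qquad \theta=(\kappa,\vartheta)\in(0,\infty)\times\mathbb R^{k-1}.
$$

The vector $z(x)$ has fixed dimension, entries in $[-1,1]$, and first entry 1. The reference hazard $\lambda(t)>0$ is fixed, and $\Lambda(t)=\int_0^t\lambda$ is finite and eventually exceeds a positive power of $t$. The usual choice $\lambda\equiv1$ gives Weibull regression. We allow general $\lambda$ in order to include the setting of (1).

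We consider the two base models proposed by LBLS. The **Weibull** base model sets $r\equiv0$. The **Weibull-BART** base model takes $r$ to be a second, independent sum of trees, which here are soft.

## 3 Theoretical Results

The triples $(T_i,C_i,X_i)$ are iid from $F_0$, with expectation $E_0$. The letters $c,C$ denote positive constants that may change between uses, and $\lesssim$ hides such a constant. A variable $Z$ has *light tails* if $\Pi(|Z|>y)\le C\exp(-y^c)$ for all $y>0$.

**Condition R (censoring).** Given $X_i$, the times $T_i$ and $C_i\in(0,\infty]$ are independent.

Let $\alpha=(\alpha_0,\dots,\alpha_P)\in(0,\infty]^{P+1}$, where coordinate 0 is time. Call coordinate $j$ *active* if $\alpha_j<\infty$, and suppose at least one is. For $f$ on $[0,\infty)\times[0,1]^P$, we write $\|f\|_\alpha\le\rho$ if $f$ depends only on the active coordinates and has $C^{\alpha_j}$ Hölder norm at most $\rho$ on every line parallel to an active axis $j$. The effective smoothness is $\bar\alpha=(\sum_j1/\alpha_j)^{-1}$. Common smoothness $\alpha$ in $D$ coordinates gives $\bar\alpha=\alpha/D$.

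**Condition H (on $h_0$).** For some $0\le V'\le V$,

$$
h_0(t\mid x)=\lambda(t\mid x,\theta_0)\exp\Big\{\sum_{v\le V'}f_v(x)\Big\}\,\Phi\Big\{a_0+\sum_{V'<v\le V}f_v(t,x)\Big\},
$$

where $|a_0|+|\theta_0|+1/\kappa_0\le R$ and $\|f_v\|_{\alpha_v}\le\rho_v\le R$. Each vector $\alpha_v$ has at most $D$ active predictors, and time is inactive for $v\le V'$. Under the Weibull base model, $V'=0$. The numbers $V,D,R$ and the finite entries of the $\alpha_v$ are fixed. The dimension $P\ge2$, the choice of active predictors, the radii $\rho_v$, and the functions $f_v$ may vary with $n$.

**Condition P (on $\Pi$).** Each ensemble has the prior of Section 2.1, completed as follows. Components are independent unless stated otherwise.

(P1) The number of trees satisfies $\Pi(M=m)\propto\exp(-c_Mm\log m)$ for $m=0,1,\dots$, where $c_M>0$ and $0\log0=0$.

(P2) The $\tau_b$ are iid, with density at least $c\tau^C$ on $(0,2]$. The $\varphi_m$ are uniform on $(0,2\pi)$. Given $\sigma>0$, the $\omega_m$ are iid $\mathrm{Normal}(0,\sigma^2)$. The scale $\sigma$ has light tails and density at least $ce^{-Cy}$ at $y\ge1$.

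(P3) $s\sim\mathrm{Dirichlet}(a/P^\xi,\dots,a/P^\xi)$, with $a>0$ and $\xi>1$.

(P4) The leaf values are iid, with light tails and density at least $ce^{-C|\mu|}$. The intercept $\mathfrak a$ has light tails.

(P5) Splitting stops at a fixed depth $d_0\ge2D$.

(P6) The density of $\theta$ is positive, continuous, and bounded, and $|\theta|+1/\kappa$ has a finite moment of some positive order.

Conditions (P1) and (P3)–(P5) correspond to those of LBLS. The important change is that (P2) does not force the bandwidths to be equal.

**Condition L (on $\Phi$).** The link is an infinitely differentiable distribution function with $0<(\log\Phi)'(y)\le C(1+|y|)^C$.

This includes the logistic and Student links, and also the probit link, which the corresponding condition of LBLS excludes.

Let $F_h$ be the law of $(Y_i,\delta_i,X_i)$ under the hazard $h$ and the true predictor and censoring distributions. We use the same loss as LBLS,

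$$
\mathcal H^2(h,h')=\int\big(\sqrt{dF_h}-\sqrt{dF_{h'}}\big)^2 .
$$

We write $\nu_h(dt,dx)=hS_hS_C\,dt\,F_X(dx)$ for the subdistribution of $(Y_i,X_i)$ on $\{\delta_i=1\}$, where $S_h$ is the survival function of $h$. We abbreviate $\nu_{h_0}$ to $\nu_0$.

### 3.1 Contraction Near the Base Model

Define

$$
\epsilon_n^2=\frac{\log(nP)}n+\sum_{v=1}^V\rho_v^{2/(2\bar\alpha_v+1)}\Big(\frac{\log n}n\Big)^{2\bar\alpha_v/(2\bar\alpha_v+1)},
\qquad
\bar\epsilon_n^2=\epsilon_n^2\,\frac{\log n}{\log(n\epsilon_n^2)}. \tag{3}
$$

The two rates have the same order as soon as some $\rho_v\ge n^{-1/2+c}$. In all cases $\bar\epsilon_n\lesssim\epsilon_n\sqrt{\log n}$.

**Theorem 1.** *Under Conditions R, H, P, and L, there is a constant $K$ such that, for all large $n$ with $\epsilon_n\le1$,*

$$
E_0\,\Pi\{\mathcal H(h,h_0)>K\bar\epsilon_n\mid\mathcal D_n\}\le K/\log n .
$$

*The bound is uniform over $P$, the radii, the hazards in Condition H, and all predictor and censoring distributions.*

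*Remark 1.* Taking $C_i=\infty$ gives contraction of the conditional density of $T_i$ on the whole half-line. By Lemma 1 below, Theorem 1 also controls the hazard itself, through $\int\min\{1,\log^2(h/h_0)\}\,d\nu_0$.

*Remark 2.* The only knowledge of the truth used by the prior is the bound $d_0\ge2D$. If the depth is not truncated, Theorem 1 holds for every fixed $D$ with $\bar\epsilon_n$ replaced by $\epsilon_n\sqrt{\log n}$. This is proved at the end of Appendix B.

For the lower bound, let $\mathcal C$ be the class of hazards in Condition H with given $V'$, radii, and smoothness indices, the choice of active predictors being free. Let $\rho_*$ be the largest radius of a component with an active predictor, or zero if there is none.

**Theorem 2.** *Assume Conditions R and L. Let $\lambda\equiv1$ and $R\ge3$, let $F_X$ be uniform, and suppose that $S_C(1\mid x)\ge c$. Put*

$$
\underline\epsilon_n^2=\frac1n+\sum_{v=1}^V\rho_v^{2/(2\bar\alpha_v+1)}n^{-2\bar\alpha_v/(2\bar\alpha_v+1)}+\min\Big(\rho_*^2,\frac{\log P}n\Big).
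$$

*Then $\inf_{\hat h}\sup_{h_0\in\mathcal C}F_0\{\mathcal H(\hat h,h_0)\ge c'\underline\epsilon_n\}\ge c'$ for a constant $c'>0$.*

If $\log P\lesssim\log n+n\rho_*^2$, then $\bar\epsilon_n\lesssim\underline\epsilon_n\log n$. In particular, when $P$ is polynomial in $n$, a single prior is minimax up to a logarithm for all radii at once.

### 3.2 A Correct Parametric Base Model

Suppose now that $h_0=\lambda(\cdot\mid\cdot,\theta_0)$ for a fixed $\theta_0$. Let $\zeta(t,x)=(\log\Lambda(t),z(x))$. The Fisher information and normalized score of the base model are

$$
\mathcal I_0=\int\zeta\zeta^\top d\nu_0,\qquad
Z_n=\frac1{\sqrt n}\sum_i\Big\{\delta_i\zeta(Y_i,X_i)-\int_0^{Y_i}\zeta(t,X_i)\,h_0(t\mid X_i)\,dt\Big\}.
$$

Let $\tilde\theta$ be $\theta$ with $\log\Phi(\mathfrak a)$ added to $\vartheta_1$. On $\{M=0\}$ the Weibull version of (2) is exactly $\lambda(t\mid x,\tilde\theta)$.

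**Theorem 3.** *Use the Weibull base model under Conditions R, P, and L, with bounded prior densities for $\mathfrak a$ and the leaf values. Suppose that the law of $(z(X_i),C_i)$ does not depend on $n$, that $\mathcal I_0$ is nonsingular, and that $\log P=O(\sqrt n)$. Then, in $F_0$-probability, $\Pi(M=0\mid\mathcal D_n)\to1$ and*

$$
\big\|\Pi\{\sqrt n(\tilde\theta-\theta_0)\in\cdot\mid\mathcal D_n\}-\mathrm{Normal}(\mathcal I_0^{-1}Z_n,\mathcal I_0^{-1})\big\|_{\mathrm{TV}}\to0 .
$$

Thus the factors $\log n$ and $\log P$ both disappear at the base model, and the limit is that of a parametric analysis.

### 3.3 Failure of a Single Bandwidth

Consider the simplified model of LBLS with one uniform predictor, $C_i\equiv1$, and $h=\Phi(g)$. Here $g$ is a sum of soft trees of bounded depth that split on $t$ and $x$. The gates are logistic, the cut points lie in $[0,1]$, and all branches share one bandwidth $\tau$. The number of trees, the iid leaf values, and $1/\tau$ have light tails. These properties follow from their Condition P together with the gate and cut point prior of their Section 2.1.

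**Theorem 4.** *In this model let $\Phi$ be a Student distribution function. Let $h_0(t\mid x)=\Phi\{f(x)\}$, where $f\in C^\infty[0,1]$ satisfies $f(x)=x$ on $[0,1/3]$ and $f=0$ on $[2/3,1]$. There is $\chi>0$ such that $\Pi\{\mathcal H(h,h_0)\le n^{-1/2+\chi}\mid\mathcal D_n\}$ does not converge to one in probability.*

*Remark 3.* This example meets the assumptions of Theorems 1 and 2 of LBLS for every $\alpha$, and (1) is $o(n^{-1/2+\chi})$ for large $\alpha$. Those theorems therefore do not hold for all $\alpha$ under this cut point prior. The step that fails is their small-ball bound (B1). It rests on Lemma 1 of Linero and Yang (2018), whose statement does not confine cut points to the cube. We make no claim about priors with tree-specific bandwidths or with cut points outside the cube.

## 4 Illustrations

**The class of LBLS.** Let follow-up be bounded. Suppose that $h_0/\lambda$ is bounded away from zero, is $\alpha$-Hölder, and depends on $D$ coordinates. For small $c$, the function $\Phi^{-1}(ch_0/\lambda)$ has the same regularity, and $\vartheta_1$ absorbs $c$. Extending it beyond the end of follow-up does not change the law of the data. Theorem 1 with $V=1$ gives the rate

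$$
(\log n/n)^{\alpha/(2\alpha+D)}+\sqrt{\log P/n}.
$$

This improves on (1), and no upper bound on $h_0/\lambda$ needs to be known.

**Nearly Weibull hazards.** Let $h_0=\lambda(t\mid x,\theta_0)e^{f(t,x)}$ with $\|f\|_\alpha\le\rho$. This hazard may vanish or diverge at $t=0$. Put $G(y)=\Phi^{-1}(ce^y)$ with $c$ small. One-dimensional Hölder spaces are stable under products and smooth compositions, so

$$
G(f)-G(0)=f\int_0^1G'(yf)\,dy
$$

has norm $O(\rho)$. Condition H therefore holds with one component of radius $O(\rho)$, whatever the link. For polynomial $P$ the rate is $n^{-1/2}+\rho^{1/(2\bar\alpha+1)}n^{-\bar\alpha/(2\bar\alpha+1)}$, up to a logarithm.

**Nearly proportional hazards.** Take $\lambda\equiv1$ and

$$
\log h_0=f_0(t)+\sum_{j=1}^9r_j(x_j)+f_1(t,x_1),
$$

where all functions have smoothness 2 and $f_1$ has norm $\rho$. Write

$$
G(f_0+f_1)=G(f_0)+f_1\int_0^1G'(f_0+yf_1)\,dy.
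$$

This verifies Condition H for Weibull-BART, with ten univariate components and one bivariate component of radius $O(\rho)$. For polynomial $P$, and ignoring logarithms, the rate is $n^{-2/5}+(\rho/n)^{1/3}$. A violation of proportional hazards as large as $\rho=n^{-1/5}$ thus leaves the rate at $n^{-2/5}$. Formula (1), with ten relevant coordinates, gives $n^{-1/7}$.

## 5 Discussion

MBART pays for each departure from its base model according to the size and smoothness of that departure. It pays nothing asymptotically when a parametric base model is correct.

Several limitations remain. A logarithmic gap separates Theorems 1 and 2, and the term $\log P/n$ in (3) is not matched by the lower bound when $\rho_*$ is very small and $P$ is very large. As in LBLS, the number of trees is random and the leaf distribution is fixed, whereas software usually fixes the former and learns the scale of the latter. We also have not determined the largest smoothness for which a single bandwidth suffices.

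## A Auxiliary Results

Write $\Delta=\log(h/h_0)$. Let $\mathrm{KL}$ and $\mathrm{KL}_2$ be the first and second moments of $\log(dF_{h_0}/dF_h)$ under $F_{h_0}$. The identities in the next lemma are standard for counting processes (Jacod and Shiryaev, 2003).

**Lemma 1.** *Let $h,h',h_0$ be positive, locally integrable hazards.*

*(a) We have*

$$
\mathcal H^2(h,h')=\iint(\sqrt h-\sqrt{h'})^2\sqrt{S_hS_{h'}}\,S_C\,dt\,dF_X .
$$

*The part of this integral with $t\in I$ is at most $\frac14\int\sup_{t\in I}\log^2(h/h')\,dF_X$. The part with $t>t_*$ is at most $2\sup_xS_{h'}(t_*\mid x)^{1/2}$.*

*(b) $\int\min(1,\Delta^2)\,d\nu_0\le18\,\mathcal H^2(h,h_0)$.*

*(c) If $\Delta\in L^2(\nu_0)$, then $\mathrm{KL}=\int(e^\Delta-1-\Delta)\,d\nu_0$ and*

$$
\mathrm{KL}_2^{1/2}\le\|\Delta\|_{L^2(\nu_0)}+\sup_x\int(e^\Delta-1-\Delta)\,h_0\sqrt{S_0S_C}\,dt .
$$

*Proof.* (a) The function $\sqrt{S_hS_{h'}}$ is the survival function of $(h+h')/2$. Given $x$ and a censoring time $y$, the Hellinger affinity is therefore

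$$
\int_0^y\sqrt{hh'S_hS_{h'}}\,dt+\sqrt{S_hS_{h'}}(y)=1-\frac12\int_0^y(\sqrt h-\sqrt{h'})^2\sqrt{S_hS_{h'}}\,dt .
$$

The affinity of $F_h$ and $F_{h'}$ is linear in the censoring distribution, so averaging gives the identity. Both bounds follow from

$$
(\sqrt h-\sqrt{h'})^2\le\min\{2,\tfrac14\log^2(h/h')\}\,(h+h')/2.
$$

(b) Let $t_x$ be the first time at which $S_h=S_0/4$, or infinity if there is none. For $t<t_x$ we have $\sqrt{S_hS_0}\ge S_0/2$, and always $(e^{\Delta/2}-1)^2\ge\min(1,\Delta^2)/7$. By (a), this region contributes at most $14\mathcal H^2$.

The event $B=\{t_X<\infty,\,Y\ge t_X\}$ satisfies $F_h(B)=F_{h_0}(B)/4$. Hence $\mathcal H^2\ge\{F_h(B)^{1/2}-F_{h_0}(B)^{1/2}\}^2=F_{h_0}(B)/4$. So the remaining region has $\nu_0$-measure at most $4\mathcal H^2$.

(c) The log likelihood ratio is

$$
\log\frac{dF_{h_0}}{dF_h}=-\Big\{\delta\Delta(Y,X)-\int_0^Y\Delta h_0\,dt\Big\}+\int_0^Y(e^\Delta-1-\Delta)h_0\,dt .
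$$

The term in braces is a martingale integral with mean zero and variance $\int\Delta^2d\nu_0$. Apply Minkowski's integral inequality to the other term, conditionally on $X$. ∎

An *atom* is a function $\mu\cos(\omega t+\varphi)\prod_i\psi\{(x_{j_i}-u_i)/\tau_i\}$, where the product may be empty.

**Lemma 2.** *Let $\|f\|_\alpha\le\rho$, with $d$ active predictors. For an integer $J\ge0$ put $N=2^{J/\bar\alpha}$. There is a sum $f^*$ of $O(N)$ atoms, each with at most $2d$ gates on the active predictors, such that*

$$
|f^*-f|(t,x)\lesssim\rho\min\{1,2^{-J}(1+t)^p\}\qquad(t\ge0,\ x\in[0,1]^P). \tag{4}
$$

*The atoms satisfy $|\mu|\lesssim\rho(J+1)$, $|\omega|\le N$, $1/N\lesssim\tau_i\le1$, and $\min(u_i,1-u_i)\gtrsim1/N$. If time is inactive, then $\omega=\varphi=0$. The exponent $p$ and the constants depend only on the finite entries of $\alpha$.*

*Proof. Step 1: smoothing.* Extend $f$ to the whole real line in each active coordinate by higher-order reflection and a cutoff. The extension in one coordinate takes bounded linear combinations of values along that coordinate, so it preserves all the directional norms up to constants.

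Take a real even Schwartz kernel whose Fourier transform equals one near zero and is supported in $[-1,1]$. Let $A_l$ be convolution with this kernel at scale $2^{-l/\alpha_j}$ in every active coordinate $j$. Put $B_l=A_l-A_{l-1}$, with $A_{-1}=0$. Taylor's theorem, applied one coordinate at a time, gives $\|A_lf-f\|_\infty\lesssim\rho2^{-l}$.

For a multi-index $\mathbf k$ in the active predictors, let $\langle\mathbf k\rangle=\sum_jk_j/\alpha_j$. Bernstein's inequality for band-limited functions gives

$$
\|\partial^{\mathbf k}B_lf\|_\infty\lesssim\rho\,2^{l(\langle\mathbf k\rangle-1)}. \tag{5}
$$

*Step 2: time.* If time is inactive, put $f_l=f$ and $p=0$. Otherwise let $p=4\alpha_0$ and $U_l=2^{(J-l)/(2\alpha_0)}$ for $0\le l\le J$. Multiply $f$ by a fixed smooth function of $t/U_l$ that equals one on $[-1,1]$ and is supported in $(-2,2)$, and repeat the result with period $4U_l$. This gives $f_l$, with $\|f_l\|_\alpha\lesssim\rho$ and $f_l=f$ for $|t|\le U_l$.

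For $0\le t\le U_l/2$, the decay of the kernel gives

$$
|B_l(f_l-f)|\lesssim\rho(2^{l/\alpha_0}U_l)^{-p}\le\rho2^{-l}U_l^{-p}.
$$

For every $t$, (5) gives the bound $C\rho2^{-l}$. Since $U_l^p=4^{J-l}$,

$$
|B_l(f_l-f)|\lesssim\rho2^{-l}\min\{1,4^{l-J}(1+t)^p\}.
$$

In both cases, summation shows that $\tilde f=\sum_{l=0}^JB_lf_l$ satisfies (4). Applying (5) to each $f_l$ gives

$$
\|\partial^{\mathbf k}\tilde f\|_\infty\lesssim
\begin{cases}\rho(J+1),&\langle\mathbf k\rangle\le1,\\ \rho\,2^{J(\langle\mathbf k\rangle-1)},&\langle\mathbf k\rangle>1.\end{cases} \tag{6}
$$

When time is active, $B_lf_l$ is periodic and band-limited in $t$. It is thus a trigonometric polynomial with $O(U_l2^{l/\alpha_0})$ terms and frequencies at most $N$. These counts sum to $O(2^{J/\alpha_0})$. Fourier amplitudes are bounded by twice the supremum norm. So, for fixed $x$ and $\langle\mathbf k\rangle\le1$, the function $\partial^{\mathbf k}\tilde f(\cdot,x)$ is a sum of $O(2^{J/\alpha_0})$ cosines with amplitudes $O(\rho(J+1))$. If $d=0$, we are done.

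*Step 3: narrow gates.* For each active predictor let $N_j=\lceil2^{J/\alpha_j}\rceil$. Take successive differences in the decreasing list

$$
1,\ \psi(N_jx_j-1),\ \dots,\ \psi(N_jx_j-N_j+1),\ 0 .
$$

This gives nonnegative functions $\phi_{j,i}$, $0\le i<N_j$, that sum to one and satisfy $\phi_{j,i}\le e^{1-|N_jx_j-i|}$ on $[0,1]$. For a grid point $y=(i_j/N_j)_j$, put $\phi_y=\prod_j\phi_{j,i_j}$ and $e_y(x)=1+\max_jN_j|x_j-y_j|$. Fix an integer $Q$ larger than every finite $\alpha_j$. Then

$$
\sum_y\phi_y=1,\qquad\sum_y\phi_y\,e_y^Q\lesssim1. \tag{7}
$$

*Step 4: wide gates.* Let $u_i=i/(Q+1)$ for $1\le i\le Q$. A nontrivial linear combination of the functions $\psi(x-u_i)$ of a scalar $x$ has the form $e^xq(e^x)/\prod_i(e^x+e^{u_i})$, where $q$ is a nonzero polynomial of degree less than $Q$. It cannot vanish to order $Q$ at a real point.

The map from the coefficients to the first $Q$ Taylor coefficients at $y$ is therefore invertible. By continuity, its inverse is bounded over $y\in[0,1]$. For each $0\le i<Q$ we obtain a combination $E_{y,i}$ with bounded coefficients and

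$$
|E_{y,i}(x)-(x-y)^i|\lesssim|x-y|^Q\qquad(x,y\in[0,1]). \tag{8}
$$

*Step 5: assembly.* Define

$$
f^*(t,x)=\sum_y\phi_y(x)\sum_{\langle\mathbf k\rangle\le1}\frac{\partial^{\mathbf k}\tilde f(t,y)}{\mathbf k!}\prod_jE_{y_j,k_j}(x_j).
$$

Expand $\tilde f(t,\cdot)$ about $y$ with remainder of total order $Q$. Every $\mathbf k$ with $\langle\mathbf k\rangle\le1$ has total order less than $Q$. Since $|(x-y)^{\mathbf k}|\le2^{-J\langle\mathbf k\rangle}e_y^Q$, (6) bounds all the other terms, and the remainder, by $C\rho2^{-J}e_y^Q$. By (8), replacing the monomials costs at most

$$
C\rho(J+1)\sum_j2^{-JQ/\alpha_j}e_y^Q\lesssim\rho2^{-J}e_y^Q .
$$

Now (7) gives $\|f^*-\tilde f\|_\infty\lesssim\rho2^{-J}$, which proves (4). Multiplying out $f^*$ gives $O(2^{J/\alpha_0}\prod_jN_j)=O(N)$ atoms. Each has at most one narrow and one wide gate per predictor, and parameters in the stated ranges. ∎

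## B Proof of Theorem 1

**Reduction to a finite horizon.** Put $y=\Lambda(t)^{\kappa_0}$. Condition H and the growth of $\Lambda$ give, uniformly in $x$,

$$
h_0\,dt\asymp dy,\qquad S_0\le e^{-cy},\qquad 1+t\lesssim(1+y)^C. \tag{9}
$$

Define $t_n\le n^C$ by $\Lambda(t_n)=n$. Replacing $C_i$ by $\min(C_i,t_n)$ changes the data, and hence the posterior, with probability at most $n\exp(-cn^{\kappa_0})$. By Lemma 1(a), it changes $\mathcal H^2(h,h_0)$ by $o(1/n)$, uniformly in $h$. We may therefore assume $C_i\le t_n$.

It is enough to find constants $K_1\ge1$ and $K_2$, and sets $\mathcal F_n$, with the following properties.

(A1) $\Pi\{\max(\mathrm{KL},\mathrm{KL}_2)\le K_1\epsilon_n^2\}\ge\exp(-K_1n\epsilon_n^2)$.

(A2) $\Pi(\mathcal F_n^c)\le\exp(-4K_1n\epsilon_n^2)$.

(A3) $\mathcal F_n$ is covered by $\exp(K_2n\bar\epsilon_n^2)$ balls of $\mathcal H$-radius $\bar\epsilon_n$.

Indeed, by Lemma 8.1 of Ghosal et al. (2000), (A1) makes the integrated likelihood ratio at least $\exp(-3K_1n\epsilon_n^2)$, except with probability $1/(n\epsilon_n^2)$. By their Theorem 7.1, (A3) gives, for large $K$, a test against $\mathcal F_n\cap\{\mathcal H>K\bar\epsilon_n\}$ with both errors at most $\exp(-4K_1n\bar\epsilon_n^2)$. With (A2) and $\bar\epsilon_n\ge\epsilon_n$, the expected posterior mass is $O(1/(n\epsilon_n^2))=O(1/\log n)$.

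**Verification of (A1).** Apply Lemma 2 to each $f_v$, with the smallest $J\ge0$ such that $N^{2\bar\alpha_v+1}\ge n\rho_v^2/\log n$. Then

$$
\rho_v^24^{-J}\le\frac{N\log n}n\lesssim\epsilon_n^2,\qquad J\lesssim\log n .
$$

Let $\eta=n^{-4}/(1+t_n)$. By the pigeonhole principle, some interval $[a^*,a^*+\eta]$ with $|a^*|\le C$ has prior probability at least $c\eta$ for $\mathfrak a$. Add the constant atom $a_0-a^*$ to the atoms for $g$. Choose an integer $m\asymp n\epsilon_n^2/\log n\le n$ that bounds the total number of atoms and all their frequencies.

Each atom is represented by one tree. Order its gates by increasing cut point and place them on a path that always turns right. Give the last leaf the value $\mu$ and all other leaves the value zero. This tree has depth at most $2D$.

Let $\mathcal E_n$ be the event that the ensembles have exactly these shapes and splitting predictors, and that:

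- the $i$th cut point on each path lies in $[u_i+2i\eta,\,u_i+(2i+1)\eta]$;
- all leaf values, bandwidths, frequencies, and phases (modulo $2\pi$) are within $\eta$ of their targets;
- $\mathfrak a\in[a^*,a^*+\eta]$, $\sigma\in[m,m+1]$, and $|\theta-\theta_0|\le1/n$.

For large $n$, the cut point intervals on a path are disjoint, increasing, and contained in $(0,1)$. Each has conditional probability at least $\eta$. The target leaf values are $O(\log n)$ and the target bandwidths are at least $c/n$. So each of the $O(m)$ shapes and scalar parameters other than $\sigma$ contributes a factor of at least $n^{-C}$. The scale $\sigma$ and the numbers of trees contribute at least $\exp(-Cm\log n)$.

After integrating out $s$, the splitting predictors follow a Pólya urn. A prescribed predictor has conditional probability at least $cP^{-\xi}/m$ at its first appearance and at least $c/m$ afterwards. At most $VD$ predictors appear. Hence

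$$
\Pi(\mathcal E_n)\ge\exp(-Cm\log n-C\log P)\ge\exp(-Cn\epsilon_n^2).
$$

On $\mathcal E_n$, the perturbations change each ensemble by at most $Cm\eta(n+t_n)\log n\le1/n$ for $t\le t_n$. By (4), $g$ stays in a fixed compact set, on which $\log\Phi$ is Lipschitz. Therefore

$$
|\Delta(t,x)|\le C\min\{1,\epsilon_n(1+t)^C\}+|\log\Lambda(t)|/n\qquad(t\le t_n).
$$

By (9), both $\Delta^2$ and $e^\Delta-1-\Delta$ are at most

$$
\Delta^2e^{|\Delta|}\lesssim\epsilon_n^2\,y^{-1/2}(1+y)^C.
$$

The last function is integrable against $e^{-cy}dy$, so Lemma 1(c) gives (A1).

**Verification of (A2).** For constants $A_0$ and $A$, put

$$
\bar M=\Big\lceil\frac{An\epsilon_n^2}{\log(n\epsilon_n^2)}\Big\rceil,\qquad
\bar d=\Big\lceil\frac{An\epsilon_n^2}{\log P}\Big\rceil,\qquad
W=\exp(An\epsilon_n^2).
$$

Let $\mathcal F_n$ be the set on which:

- each ensemble has at most $\bar M$ trees and uses at most $\bar d$ predictors;
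- $\mathfrak a$, the leaf values, and the frequencies are at most $n^{A_0}$ in absolute value;
- $|\theta|+1/\kappa\le W$.

Since $\log\bar M\ge\frac12\log(n\epsilon_n^2)$ for large $n$, (P1) gives $\Pi(M>\bar M)\lesssim\exp(-cAn\epsilon_n^2)$. Markov's inequality and (P6) give the same bound for the restriction on $\theta$. Given at most $\bar M\lesssim n$ trees, the second restriction fails with probability at most $\exp(-n^2)$ for a suitable $A_0$ and large $n$. Here we use that $\omega_m$ inherits light tails from $\sigma$.

An ensemble with at most $\bar M$ trees has at most $L=2^{d_0}\bar M=o(n\epsilon_n^2)$ branches. Each draw from the urn after the first gives a new predictor with conditional probability at most $aP^{1-\xi}$. Using more than $\bar d$ predictors requires $\bar d<L$, and so has probability at most

$$
2^L(aP^{1-\xi})^{\bar d}\le\exp\{CL-(\xi-1)An\epsilon_n^2\}. \tag{10}
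$$

A large $A$ gives (A2).

**Verification of (A3).** Increase $A$ so that $\|r\|_\infty\le W$ and $n\le W$ on $\mathcal F_n$. First change $\theta$ by at most $W^{-4}$, staying in its allowed range. Where $-W^3\le\log\Lambda(t)\le\log n$, the log hazard changes by $O(1/W)$. Over the remaining initial time interval, each hazard integrates to at most $W\exp(CW-W^2)$. By Lemma 1(a), the change in $\mathcal H$ is $O(1/n)$. A net of this mesh for $\theta$ has log cardinality $O(n\epsilon_n^2)$.

Next consider the ensembles. Each has at most $e^{CL}(P+1)^{\bar d}L^L$ choices of size, shapes, and splitting predictors. For two trees with the same choices,

$$
|\mathrm{Tree}-\mathrm{Tree}'|\le\max_\ell|\mu_\ell-\mu'_\ell|+2\max_\ell|\mu_\ell|\sum_b|\psi_b-\psi_b'|. \tag{11}
$$

The gates on one predictor are a monotone transformation of a subset of a two-dimensional linear space, so they form a VC-subgraph class. They therefore have an $\varepsilon$-net in $L^2(F_X)$ of size $(C/\varepsilon)^C$, uniformly in $F_X$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).

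On $\mathcal F_n$ we have $\|g\|_\infty\le n^C$, and by Condition L the Lipschitz constant of $\log\Phi$ on this range is polynomial in $n$. Replace each gate by a net point, and round the intercept, leaves, frequencies, and phases, all at mesh $n^{-C'}$. For large $C'$, (11) shows that the change in $\log h$, maximized over $t\le t_n$, has $L^2(F_X)$ norm at most $1/n$. By Lemma 1(a) we have an $O(1/n)$-cover. Its log cardinality is

$$
O(L\log n+\bar d\log P+n\epsilon_n^2)=O(n\bar\epsilon_n^2).
$$

This proves (A3) and the theorem. ∎

**Proof of Remark 2.** Without truncation, the splitting probability is at most $1/4$ beyond a fixed depth. The size of a tree then has an exponential moment, and by (P1) so does the total number of nodes. Replace the bound on the number of trees by the bound $L=An\epsilon_n^2$ on the number of nodes, and enlarge the constant in $\bar d$ to offset $CL$ in (10). The rest of the proof is unchanged, and the entropy is $O(n\epsilon_n^2\log n)$. ∎

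## C Proof of Theorem 2

Since $V$ is fixed, it is enough to obtain each term of $\underline\epsilon_n^2$ separately. Start from $\theta_0=(1,0)$, $a_0=0$, and all $f_v=0$, and vary only one component $f$. The resulting hazards $h_f$ are bounded above and away from zero. Lemma 1(b) and (c) give

$$
\mathcal H(h_f,h_{f'})\gtrsim\|f-f'\|_{L^2([0,1]^{P+1})},\qquad
\mathrm{KL}(F_{h_f},F_{h_{f'}})\lesssim\|f-f'\|_\infty^2 .
$$

We use Fano's method (Tsybakov, 2009, Theorem 2.5). Suppose a null and $N\ge2$ alternatives are $2\varepsilon$-separated, and each alternative has $n$-sample divergence at most $(\log N)/10$ from the null. Then every estimator errs by at least $\varepsilon$ under one of these hypotheses, with probability bounded away from zero.

For the term $1/n$, shift $\vartheta_1$ by $\pm cn^{-1/2}$; the same two inequalities apply.

Next take a component with radius $\rho$ and smoothness $\alpha$. If $n\rho^2<1$, its term is at most $1/n$. Otherwise let $\eta=(n\rho^2)^{-\bar\alpha/(2\bar\alpha+1)}$, and divide $[0,1]$ into $8\lceil\eta^{-1/\alpha_j}\rceil$ equal intervals in each active coordinate. The number of cells is at least $\eta^{-1/\bar\alpha}=n\rho^2\eta^2$.

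Place a rescaled smooth bump of height $c\rho\eta$ inside each cell. Every sum over a subset of these bumps has $\|f\|_\alpha\le\rho$. The Varshamov–Gilbert bound gives subsets, including the empty one, whose sums are separated in $L^2$ by a multiple of $\rho\eta$. The logarithm of their number is proportional to the number of cells. Their $n$-sample divergences are $O(c^2n\rho^2\eta^2)$. For small $c$ we obtain the squared rate $\rho^2\eta^2$, which is the required term.

For the last term, use the component of radius $\rho_*$ and the $P$ alternatives

$$
f(x)=c\min\{\rho_*,\sqrt{\log P/n}\}\,(x_j-1/2),\qquad j=1,\dots,P.
$$

They are orthogonal in $L^2$, and their $n$-sample divergences are $O(c^2\log P)$. ∎

## D Proof of Theorem 3

**Step 1: the model without trees.** On $\{M=0\}$, the log likelihood ratio at $\tilde\theta=\theta_0+v/\sqrt n$ is

$$
\log L_n(v)=v^\top Z_n-\sum_i\int_0^{Y_i}\big(e^{v^\top\zeta/\sqrt n}-1-v^\top\zeta/\sqrt n\big)h_0\,dt .
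$$

By (9), $|\zeta|^3e^{c|\zeta|}$ is $\nu_0$-integrable for small $c$. Taylor's theorem and the law of large numbers give $\log L_n(v)=v^\top Z_n-v^\top\mathcal I_0v/2+o_p(1)$.

The function $\log L_n$ is concave, so this holds uniformly on compact sets (Hjort and Pollard, 1993). With probability arbitrarily close to one, $\log L_n(v)\le-|v|$ on a large sphere, and by concavity also outside it. The prior density $\tilde\pi$ of $\tilde\theta$ is a mixture of translates of that of $\theta$, so it is positive, continuous, and bounded. Consequently

$$
\int\big|L_n(v)\tilde\pi(\theta_0+v/\sqrt n)-\tilde\pi(\theta_0)e^{v^\top Z_n-v^\top\mathcal I_0v/2}\big|\,dv=o_p(1).
$$

This proves the normal limit conditionally on $M=0$. It also shows that the full integrated likelihood ratio is at least $cn^{-k/2}$ with probability tending to one.

Since $\log P=O(\sqrt n)$, (3) with $V=0$ gives $\bar\epsilon_n^2=O(n^{-1/2})$. By Theorem 1, the posterior concentrates on $\{\mathcal H\le\varepsilon\}$, where $\varepsilon=Cn^{-1/4}$. It remains to show that the integrated likelihood ratio over $\{M\ge1,\mathcal H\le\varepsilon\}$ is $o_p(n^{-k/2})$. Write $h_{\theta,g}$ for the hazard (2), and let $\Theta_g=\{\theta:\mathcal H(h_{\theta,g},h_0)\le\varepsilon\}$.

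**Step 2: integrating over $\theta$.** Choose a compact interval $I\subset(0,\infty)$ such that $\int_{t\in I}\zeta\zeta^\top d\nu_0$ is nonsingular. Let $\zeta_I$ be $\zeta$ set to zero for $t\notin I$. The statistic

$$
\Psi=\delta\zeta_I(Y,X)-\int_0^Y\zeta_Ih_0\,dt
$$

is bounded, with mean $E_h\Psi=\iint\zeta_I(h-h_0)S_hS_C\,dt\,dF_X$.

Take $\theta,\theta'\in\Theta_g$, with hazards $h,h'$ and log ratios $\Delta,\Delta'$. Let $B=\{\max(|\Delta|,|\Delta'|)>1\}$. Lemma 1(b) gives $\nu_0(B)\lesssim\varepsilon^2$, and then $\nu_h(B)\le2\nu_0(B)+2\varepsilon^2\lesssim\varepsilon^2$. Since $S_0$ is bounded below on $I$, the set $B$ contributes $O(\varepsilon^2)$ to $E_h\Psi$. Off $B$, for $t\in I$,

$$
(e^\Delta-1)S_h/S_0=\Delta+O\{\Delta^2+(S_h-S_0)^2\}.
$$

Passing to the statistic $(X,I(Y\ge t))$ cannot increase Hellinger distance, so $\int(S_h-S_0)^2S_C\,dF_X\le4\varepsilon^2$ for every $t$. It follows that $E_h\Psi=\int_{B^c}\zeta_I\Delta\,d\nu_0+O(\varepsilon^2)$, and likewise for $h'$. As $\Delta-\Delta'=\zeta^\top(\theta-\theta')$ and $\nu_0(B)\to0$,

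$$
|E_h\Psi-E_{h'}\Psi|\ge c|\theta-\theta'|-Cn^{-1/2}.
$$

For $y\ge0$, the set of $\theta\in\Theta_g$ with $\sqrt n|E_h\Psi|\le y$ therefore has prior probability at most $C(1+y)^kn^{-k/2}$.

Let $\mathcal A_n=\{|\sum_i\Psi_i|\le A\sqrt n\}$, which has $F_0$-probability at least $1-C/A^2$. Hoeffding's inequality gives $F_h^n(\mathcal A_n)\le C_A\exp(-cn|E_h\Psi|^2)$. Summing over integer $y$,

$$
\int_{\Theta_g}F^n_{h_{\theta,g}}(\mathcal A_n)\,\Pi(d\theta)\le C_An^{-k/2},
$$

uniformly in $g$. By Fubini's theorem, the integrated likelihood ratio of interest, multiplied by the indicator of $\mathcal A_n$, has expectation at most $C_An^{-k/2}\Pi(\mathcal G_n)$. Here $\mathcal G_n$ is the set of ensembles with $M\ge1$ for which $\Theta_g$ has positive prior probability. It now suffices to prove $\Pi(\mathcal G_n)\to0$.

**Step 3: trees rarely imitate the base model.** Draw a predictor $X$ and a censoring time from their true law, and then three conditionally independent survival times from $h_0$. Condition on all three being uncensored, an event of fixed positive probability. Their order statistics $t_1<t_2<t_3$ have a law that does not depend on $n$. Define $q\in(0,1)$ by $\log\Lambda(t_2)=q\log\Lambda(t_1)+(1-q)\log\Lambda(t_3)$, and put

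$$
\Xi(y_1,y_2,y_3)=\log\Phi(y_2)-q\log\Phi(y_1)-(1-q)\log\Phi(y_3).
$$

If $g\in\mathcal G_n$, pick $\theta\in\Theta_g$. Lemma 1(b) gives $\nu_0(|\Delta|>\sqrt\varepsilon)\le18\varepsilon$. The contrast defining $\Xi$ removes $\zeta^\top(\theta-\theta_0)$ from $\Delta$. So, for large $n$, the vector $\mathbf g=(g(t_i,X))_{i\le3}$ satisfies $|\Xi(\mathbf g)|\le2\sqrt\varepsilon$ with probability at least $1/2$. By Fubini's theorem and dominated convergence, it is enough to show that, for fixed $t_1<t_2<t_3$,

$$
\Pi\{|\Xi(\mathbf g)|\le2\sqrt\varepsilon\mid M\ge1\}\to0\quad\text{uniformly in }X\text{ and }P. \tag{12}
$$

Condition on everything except $\mathfrak a$, $\varphi_1$, and the leaves of the first tree. Some leaf has weight at least $2^{-d_0}$ at $X$, so $U=\mathrm{Tree}_1(X)$ has a uniformly bounded density. On $\{|U|\ge\eta\}$, the vector $(\mathfrak a,U\cos\varphi_1,-U\sin\varphi_1)$ has density at most $C/\eta$.

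The vector $\mathbf g$ is an affine image of this one, through the matrix with rows $(1,\cos\omega_1t_i,\sin\omega_1t_i)$. Its determinant $\mathsf d(\omega_1)$ vanishes for only countably many $\omega_1$, because three distinct points of a circle are not collinear. The probability in (12) is thus at most

$$
C\eta+\Pi\{|\mathsf d(\omega_1)|<\eta\}+\Pi\Big\{|\mathfrak a|+\sum|\mu_{m\ell}|>1/\eta\ \Big|\ M\ge1\Big\}
+\frac C{\eta^2}\,\mathrm{Leb}\{y\in[-1/\eta,1/\eta]^3:|\Xi(y)|\le2\sqrt\varepsilon\}.
$$

This bound involves neither $X$ nor $P$. The last term tends to zero with $\varepsilon$, since $\Xi$ is strictly increasing in $y_2$. Letting $\eta\to0$ proves (12). ∎

## E Proof of Theorem 4

Let $d_0$ bound the depth, and put $B=\max(2,1/\tau,\sum_{m,\ell}|\mu_{m\ell}|)$. A union bound shows that $B$ has light tails. We first prove that every ensemble satisfies

$$
\mathcal H(h,h_0)\ge cB^{-C}. \tag{13}
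$$

**Step 1: the obstruction at the boundary.** Fix $t$, let $G=g(t,\cdot)$, and put $\eta=\sup_{[0,1]}|G-f|$. We claim that $\eta\ge cB^{-C}$, and may assume $\eta\le1/6$.

We use the two-constants theorem (Ransford, 1995, Section 4.3). If a function is holomorphic and bounded by $B'$ on a bounded domain, and is bounded by $\eta\le B'$ on a segment in it, then its modulus at a point of the domain is at most $\eta^\varpi B'^{1-\varpi}$. The exponent $\varpi>0$ depends only on the domain, the segment, and the point.

Let $\Omega=\{|z|<10\}\cap(\{|\mathrm{Im}\,z|<1\}\cup\{\mathrm{Re}\,z<-1\})$. For a cut point $u\ge0$, both $\psi(z-u/\tau)$ and $1-\psi(z-u/\tau)$ are holomorphic and bounded by 2 on $\Omega$. They also have period $2\pi i$.

Suppose $\tau\le1$. Then $F(z)=G(\tau z)-\tau z$ is bounded by $CB$ on $\Omega$ and by $\eta$ on $[0,1/3]$. By periodicity,

$$
2\pi/B\le2\pi\tau=|F(-2)-F(-2+2\pi i)|\le CB\eta^\varpi .
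$$

Suppose instead $\tau>1$. Then $G$ is holomorphic and bounded by $CB$ on $\{|z|<10,\,|\mathrm{Im}\,z|<1\}$, and is bounded by $\eta$ on $[2/3,1]$. Hence $1/6\le|G(1/3)|\le CB\eta^\varpi$. This proves the claim in both cases.

The function $G-f$ has Lipschitz constant $O(B^2)$, so $\int_0^1\min\{1,(G-f)^2\}\,dx\gtrsim\min(1,\eta)^3/B^2$. The density of $\nu_0$ is bounded below on $[0,1]^2$, and $\min(1,|\Delta|)\gtrsim\min(1,|g-f|)$. Integrating over $t$ and applying Lemma 1(b) proves (13).

**Step 2: from prior mass to the posterior.** For $0<\chi\le1/4$, let $\mathcal B_n=\{\mathcal H(h,h_0)\le n^{-1/2+\chi}\}$ and $\Gamma_n=-\log\Pi(\mathcal B_n)$. By (13) and the tails of $B$, there is $c_0>0$, not depending on $\chi$, such that

$$
\Gamma_n\ge n^{c_0}\quad\text{for all large }n. \tag{14}
$$

Choose $\chi<c_0/2$, and suppose that $\Pi(\mathcal B_n\mid\mathcal D_n)\to1$ in probability. Then $\Gamma_n$ is eventually finite. For a large constant $C$, the set $\mathcal B_n'=\mathcal B_n\cap\{B\le\Gamma_n^C\}$ has prior probability at least $e^{-\Gamma_n}/2$.

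The Student link has polynomial tails, so $-C\log\Gamma_n\le\Delta\le C$ on $\mathcal B_n'$. Lemma 1(b) and (c) then give $\mathrm{KL}\lesssim n^{-1+2\chi}\log\Gamma_n$ on this set.

Let $L$ be the likelihood ratio of $h$ to $h_0$ for $2n$ observations. Since $E_0(\log L)_+\le1$, we have $E_0(-\log L)_+\le2n\,\mathrm{KL}+1$. By Jensen's and Markov's inequalities, with probability at least $3/4$,

$$
\int L\,d\Pi\ge\tfrac12\exp(-\Gamma_n-Cn^{2\chi}\log\Gamma_n).
$$

Markov's inequality also gives $\int_{\mathcal B_{2n}}L\,d\Pi\le4e^{-\Gamma_{2n}}$ with probability at least $3/4$. By assumption, $\Pi(\mathcal B_{2n}\mid\mathcal D_{2n})\ge1/2$ with probability at least $3/4$ for large $n$. These three events intersect, so

$$
\Gamma_{2n}\le\Gamma_n+Cn^{2\chi}\log\Gamma_n=\{1+o(1)\}\Gamma_n,
$$

where the last step uses (14). Iterating gives $\Gamma_{2^j}\le2^{o(j)}$, which contradicts (14). ∎
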